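# A Direct Proof that Factorable-DFA Classes Are Optimally Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the theorem of Heinz and Rogers (2013) that the languages defined by sub-automata of a fixed sequence of deterministic automata are identifiable in the limit from positive data by a polytime iterative, optimal learner. The learner is theirs, and its other stated properties are proved as well. One lemma about accepting runs implies that the learner has converged exactly when its hypothesis is correct. One direction of this equivalence gives identification and the other gives optimality. No lattice theory or earlier learning theorem is needed.

## 1 Introduction

In this paper we simplify the proof that every factorable-DFA class can be learned efficiently and optimally from positive data. The only earlier proof of the full theorem known to us is that of Heinz and Rogers (2013). They organize the hypotheses into a semi-lattice, construct a finite generating sample for each hypothesis, conclude that they have a lattice space, and apply Theorem 6 of Heinz et al. (2012), which supplies the learning properties. The proof in Section 5 needs none of these steps.

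The ideas it does use have clear precedents. The learner and its *chisels* are due to Heinz and Rogers, who also assert a form of our Lemma 1, without proof, to connect automata with lattices. Learning by accumulating finite sets of features is string extension learning (Heinz, 2010), which Kasprzik and Kötzing (2010) generalized to lattices. Linard et al. (2018) derive identifiability of the strictly $k$-testable languages from a Galois connection analogous to Lemma 1. The argument for optimality, in which one text is diverted into another, adapts Gold's (1967) argument for identification by enumeration; see also Case and Moelius (2008). Our contribution is to show that Lemma 1 makes the intervening theory unnecessary, and to obtain identification and optimality from a single equivalence.

## 2 Preliminaries

Fix a finite alphabet $\Sigma$. A *DFA* is a tuple $\mathcal A=(Q,\Sigma,Q_0,F,\delta)$ with $Q$ finite and $Q_0,F\subseteq Q$. Here $\delta$ is a partial function from $Q\times\Sigma$ to $Q$, regarded as a set of triples. The set $Q_0$ is a singleton, except in the *empty DFA*, which has no states.

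An *accepting run* on $w=\sigma_1\cdots\sigma_k$ is a sequence of states $q_0,\dots,q_k$ with $q_0\in Q_0$, $q_k\in F$ and $(q_{j-1},\sigma_j,q_j)\in\delta$ for $1\le j\le k$. By determinism, a word has at most one accepting run. The words that have one form $L(\mathcal A)$.

A *grammar* is a sequence $\vec{\mathcal A}=\langle\mathcal A_1\cdots\mathcal A_n\rangle$ of DFAs, called its *factors*, and
$$L(\vec{\mathcal A})=\bigcap_{i}L(\mathcal A_i).$$
This is also the language of the product automaton, whose accepting runs are just tuples of accepting runs of the factors.

### 2.1 Identification in the limit

Let $SEQ$ be the set of finite sequences over $\Sigma^*\cup\{\#\}$, where $\#$ marks a pause. For $\tau\in SEQ$, let $content(\tau)$ be the set of words occurring in $\tau$. A *text* for $L$ is an infinite sequence $T$ over $\Sigma^*\cup\{\#\}$ in which the words that occur are exactly those of $L$. Its first $m$ entries form $T[m]$.

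A *learner* $\psi$ maps each $\tau\in SEQ$ to a description of a language $L(\psi(\tau))$. It *has converged on $T$ by time $m$* if $\psi(T[k])=\psi(T[m])$ for all $k\ge m$. The least such $m$, if there is one, is written $conv(\psi,T)$. The learner *identifies* a class $\mathcal L$ if, on every text for every $L\in\mathcal L$, it converges to a description of $L$ (Gold, 1967).

In the following conditions, $\tau$ ranges over $SEQ$ and $x$ over $\Sigma^*\cup\{\#\}$. A learner $\phi$ for $\mathcal L$ is

- *polytime iterative* if $\phi(\tau x)$ is computable in polynomial time from $\phi(\tau)$ and $x$;
- *prudent* if $L(\phi(\tau))\in\mathcal L$;
- *strongly monotone* if $L(\phi(\tau))\subseteq L(\phi(\tau x))$;
- *globally consistent on $U\subseteq\Sigma^*$* if $content(\tau)\cap U\subseteq L(\phi(\tau))$;
- *locally conservative* if $\phi(\tau x)=\phi(\tau)$ whenever $x\in L(\phi(\tau))\cup\{\#\}$.

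Finally, $\phi$ is *optimal* if no rival is faster on one text without being slower on another (Gold, 1967; Case and Moelius, 2008). That is, if $\psi$ identifies $\mathcal L$ and $conv(\psi,T)<conv(\phi,T)$ for some text $T$ for a member of $\mathcal L$, then $conv(\phi,T')<conv(\psi,T')$ for some text $T'$ for a member of $\mathcal L$. We allow rivals to be noncomputable and to use descriptions of any kind.

## 3 Classes of factorable-DFA languages

Fix an arbitrary grammar $\vec{\mathcal A}=\langle\mathcal A_1\cdots\mathcal A_n\rangle$. Its factors need not be trim, complete or minimal.

**Definition 1** A DFA $(Q',\Sigma,Q_0',F',\delta')$ is a *sub-DFA* of $(Q,\Sigma,Q_0,F,\delta)$ if $Q'\subseteq Q$, $Q_0'\subseteq Q_0$, $F'\subseteq F$ and $\delta'\subseteq\delta$. A *sub-grammar* is a sequence $\vec{\mathcal B}=\langle\mathcal B_1\cdots\mathcal B_n\rangle$ in which each $\mathcal B_i$ is a sub-DFA of $\mathcal A_i$. The languages of the sub-grammars form the *factorable-DFA class* $\mathcal L(\vec{\mathcal A})$.

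We treat a DFA as a finite set of *parts*, namely the disjoint union of $Q$, $Q_0$, $F$ and $\delta$. We treat a grammar as the disjoint union of its factors. Sub-grammars can then be compared by $\subseteq$ and combined by $\cup$.

Any union of sub-grammars is a sub-grammar: its $i$th factor takes its transitions and initial state from $\mathcal A_i$, and so remains deterministic. The empty union is the sequence of empty DFAs.

## 4 A motivating example

Heinz and Rogers use the following grammar for the Strictly 2-Piecewise languages. For each $\sigma\in\Sigma$, the factor $\mathcal A_\sigma$ has states $0$ and $1$, both final, with $0$ initial. The letter $\sigma$ leads from $0$ to $1$, and every other state and letter gives a loop. Removing the loop on $\sigma'$ at state $1$ of $\mathcal A_\sigma$ forbids the subsequence $\sigma\sigma'$.

Forbidding $\sigma\sigma$ for every $\sigma$ gives a sub-grammar with $2|\Sigma|$ states for the words with no repeated letter. A single DFA for this language needs $2^{|\Sigma|}$ states, because two such words with different sets of letters are distinguished by appending a letter found in only one of them.

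The learner keeps the parts that the data use. For $\Sigma=\{a,b,c\}$, the word $aab$ picks out sub-DFAs of $\mathcal A_a$, $\mathcal A_b$ and $\mathcal A_c$ that accept $a\{a,b\}^*$, $a^*b$ and $\{a,b\}^*$, respectively. From this word the learner conjectures their intersection, $a^+b$.

## 5 Learning factorable classes of languages

### 5.1 Runs and chisels

**Definition 2** (Heinz and Rogers, 2013) If $\mathcal A_i$ accepts $w$, let $C_i(w)$ be the sub-DFA consisting of the states and transitions of the accepting run, with the first state initial and only the last state final. Otherwise let $C_i(w)$ be empty. The *chisel* of $w$ is the sub-grammar $C(w)=\langle C_1(w)\cdots C_n(w)\rangle$. Put $C(\#)=\varnothing$. The learner is
$$\phi(\tau)=\bigcup_{w\in content(\tau)}C(w).$$

**Lemma 1** *For every sub-grammar $\vec{\mathcal B}$,*
$$L(\vec{\mathcal B})=\{w\in L(\vec{\mathcal A})\mid C(w)\subseteq\vec{\mathcal B}\}.$$
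*In particular, enlarging a sub-grammar can only enlarge its language.*

**Proof** The accepting runs of $\mathcal B_i$ are those accepting runs of $\mathcal A_i$ that use only parts of $\mathcal B_i$. Since $\mathcal A_i$ has at most one accepting run on $w$, it follows that $\mathcal B_i$ accepts $w$ iff $\mathcal A_i$ accepts $w$ and $C_i(w)\subseteq\mathcal B_i$. Take the conjunction over $i$. □

### 5.2 Convergence and optimality

**Theorem 1** (Heinz and Rogers, 2013) *For every grammar $\vec{\mathcal A}$, the learner $\phi$ identifies $\mathcal L(\vec{\mathcal A})$ and is optimal. It is also polytime iterative, prudent, strongly monotone, locally conservative, and globally consistent on $L(\vec{\mathcal A})$.*

**Proof** We have $\phi(\tau x)=\phi(\tau)\cup C(x)$, and a word's chisel is found by running it through each factor, so $\phi$ is polytime iterative. Its hypotheses are sub-grammars and only grow, so it is prudent and strongly monotone. By Lemma 1, a word of $L(\vec{\mathcal A})$ is accepted once it has been read, and reading an accepted word adds nothing. So $\phi$ is consistent and conservative.

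Let $T$ be any text for $L=L(\vec{\mathcal B})$, where $\vec{\mathcal B}$ is any sub-grammar, and put $H_m=\phi(T[m])$. Lemma 1 gives $H_m\subseteq\vec{\mathcal B}$, and hence $L(H_m)\subseteq L\subseteq L(\vec{\mathcal A})$. The sets $H_m$ increase, and their union is the finite set $\bigcup_{w\in L}C(w)$. Therefore $\phi$ converges on $T$, and
$$conv(\phi,T)\le m\iff(\forall w\in L)\,[\,C(w)\subseteq H_m\,]\iff L(H_m)=L,\tag{1}$$
where the second equivalence is Lemma 1 again. Read from left to right, (1) shows that $\phi$ identifies the class.

Now suppose that $\psi$ identifies the class and that $m=conv(\psi,T)<conv(\phi,T)$. Then $\psi(T[m])$ describes $L$, while $K=L(H_m)$ differs from $L$ by (1). The language $K$ belongs to the class and contains $content(T[m])$, so $T[m]$ extends to a text $T'$ for $K$. By (1) applied to $T'$, the learner $\phi$ has converged on $T'$ by time $m$. The rival $\psi$ has not, since its hypothesis at that time describes $L$ rather than $K$. So $\phi$ is optimal. □

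## 6 Complexity considerations

Let $N$ be the number of parts of $\vec{\mathcal A}$. A hypothesis can be stored in $N$ bits, and updating it in place on a word $w$ takes $O(n(|w|+1))$ table operations. The update time is thus polynomial even when $\vec{\mathcal A}$ is part of the input. Every change adds a part, so the hypothesis changes at most $N$ times.

The proof also shows that the final hypothesis for $L$ is $\bigcup_{w\in L}C(w)$, whatever the text, and that it lies inside every sub-grammar for $L$. So it is the canonical, least sub-grammar for $L$. In particular, the unions of chisels, which form the hypothesis space of Heinz and Rogers, describe exactly the class $\mathcal L(\vec{\mathcal A})$. Choosing one word of $L$ for each part of the final hypothesis gives a sample of at most $N$ words that produces it. Finite generating samples, which the earlier proof constructs beforehand, are here a consequence.

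## 7 Examples

Two examples show that the forms of consistency and optimality in Theorem 1 give nothing away.

**Consistency.** The restriction to $L(\vec{\mathcal A})$ excludes no word of any target language, and it is vacuous when the factors accept $\Sigma^*$, as in Section 4. In general it is unavoidable, although Heinz and Rogers do not state it. If $\Sigma=\{a,b\}$ and the only factor accepts $a^*$, then no language in the class contains $b$. So no prudent learner is consistent with that datum.

One could instead assign to $\vec{\mathcal B}$ the language $\{w\in\Sigma^*\mid C(w)\subseteq\vec{\mathcal B}\}$, as is done for lattice spaces. Lemma 1 then holds by definition with $\Sigma^*$ in place of $L(\vec{\mathcal A})$. With the same substitution, our proof gives the theorem for that reading too, with consistency on all of $\Sigma^*$.

**Optimality.** Heinz and Rogers describe optimality informally, as the absence of a faster learner. This cannot mean being at least as fast as every rival on every text. Given a computable text $T$ for $L(\vec{\mathcal B})$, a rival may output $\vec{\mathcal B}$ on the initial segments of $T$ and follow $\phi$ elsewhere. It identifies the class and converges on $T$ at time $0$. If the class has at least two languages, no learner matches all such rivals.

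The text-by-text comparison does hold against rivals that are locally conservative or strongly monotone. In the last paragraph of the proof, $K\subsetneq L$. So a rival that beats $\phi$ on $T$ must, on $T'$, abandon an uncontradicted hypothesis and end with a strictly smaller language. This violates both conditions.

## 8 Conclusion

The learning theorem for factorable-DFA classes rests on one fact about automata: a sub-DFA accepts a word exactly when it retains that word's unique accepting run. It follows that, for the chisel learner, being correct and having converged are the same event, and this yields both identification and optimality. The semi-lattice lemmas, the construction of generating samples, and the general theorem on lattice spaces can all be omitted.
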